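\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\1{{\bf 1}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\KL{\mathrm{KL}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Semiparametric stationarity tests and memory estimation under arbitrary multiplicative trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how well the memory parameter $d\in(0,1.5)$ of a Gaussian fractionally integrated process can be learned when each of the $N$ observations is multiplied by an unknown positive number on which nothing is assumed. Only the signs of the data are then informative. For a semiparametric class with second order parameter $\beta$, the exponent of the minimax rate is $\beta\kappa/(2\beta+\kappa)$, where $\kappa=\min(1,1.5-d)$. An arbitrary multiplicative trend therefore leaves the classical exponent unchanged in the stationary range and lowers it for every $d>0.5$. At the border, provided both signs occur in positive proportion, we construct stationarity and nonstationarity tests that detect departures from $d=0.5$ of size $N^{-\beta/(2\beta+1)+\epsilon}$, for any $\epsilon>0$, and we show that this exponent is optimal. The tests also apply to an unknown increasing transformation of the process.
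\end{abstract}

\section{Introduction}

Let $0<d<1.5$, $\beta>0$ and $L>0$. Put $H=d-0.5$ and $v_H(h)=\int_1^h u^{2H-1}du$, and write $\nabla R(h)=R(h+1)-R(h)$. We work with the following class of fractionally integrated time series.

\medskip
\noindent{\bf Assumption $VG(d,\beta,L)$:} {\em $X=(X_t)_{t\geq0}$ is a centered Gaussian process with stationary increments, and:}
\begin{enumerate}
\item {\em for some $c_0>0$, its variogram $V(h)=\E(X_{t+h}-X_t)^2$ satisfies, for all $h\geq1$,}
\begin{equation}\label{VG}
V(h)=c_0\big(v_H(h)+R(h)\big),\qquad |R(1)|\leq L,\qquad |\nabla^kR(h)|\leq L\,h^{2H-\beta-k}\quad(k=1,2);
\end{equation}
\item {\em if $d<0.5$, $X$ is stationary and its autocovariance tends to zero; if $d\geq0.5$, $X_0=0$.}
\end{enumerate}

This is a time domain counterpart of the usual condition $f(\lambda)=c|\lambda|^{-2d}(1+O(|\lambda|^\beta))$ on the spectral density. Gaussian ARFIMA processes with $0<d<1.5$ and long memory fractional Gaussian noises satisfy it with $\beta=2$. The process $X$ is not observed. The data are
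\begin{equation}\label{model}
Y_t=\sigma_t\,X_t,\qquad t=1,\ldots,N,
\end{equation}
where the multiplicative trend $(\sigma_t)$ is positive and otherwise arbitrary. It may jump at every date, be unbounded, or be random and depend on $X$. We ask how accurately $d$ can be estimated from \eqref{model}, and whether the stationarity of $X$ can still be tested.

Without a trend, the optimal semiparametric rate is $N^{-\beta/(2\beta+1)}$ (Giraitis {\it et al.}, 1997), and it remains attainable for nonstationary processes (Moulines {\it et al.}, 2008). Surgailis {\it et al.} (2008) introduced the increment ratio (IR) statistic and showed that it tolerates slowly varying additive and multiplicative trends. Bardet and Dola (2012), which is our starting point, give this robustness as the main reason for using it. They build from it an estimator and stationarity tests for $-0.5<d<1.25$, but their theorems concern processes without trend. Inference with heteroscedastic innovations has been developed for parametric fractional models (Cavaliere {\it et al.}, 2022), as have tests based on the signs of residuals (Delgado and Velasco, 2005). These methods begin by filtering the series, and in \eqref{model} filtering does not recover the innovations.

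What survives in \eqref{model} is the sequence of signs of $X$. Inference from zero crossings is an old subject (Kedem, 1994). Crossings of a process or of its increments have been used to estimate a fractal or Hurst index (Feuerverger {\it et al.}, 1994, Sinn and Keller, 2011, Bardet and Surgailis, 2011), and their number is known to approximate the local time (Aza\"{\i}s, 1990). To our knowledge, no minimax rate has been established for the semiparametric estimation of $d$ from such data. We show that it is
\begin{equation}\label{rate}
r_N(d)=N^{-\beta\kappa/(2\beta+\kappa)},\qquad \kappa=\kappa(d)=\min(1,\,1.5-d),
\end{equation}
up to a factor $\log^4N$ if $d\neq0.5$ and up to $N^{\epsilon}$ if $d=0.5$. The explanation is that about $(N/m)^\kappa$ of the $N/m$ blocks of length $m$ contain a sign change. The rate balances the bias $m^{-\beta}$ with the resulting error $(N/m)^{-\kappa/2}$.

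Tests of stationarity based on the border $d=0.5$ include the parametric ones of Robinson (1994) and the semiparametric ones of Giraitis {\it et al.} (2006), Bardet and Dola (2012) and Ould Haye and Philippe (2026). All of them use the magnitudes of the observations. The crossing test of Burridge and Guerre (1996) concerns the random walk. With signs only, the border is the hardest point. The slow fluctuations of $X$ distort the frequencies of sign changes by a series of random terms. For $d\neq0.5$ only finitely many of them matter, and we remove them by extrapolation across scales. For $d=0.5$ they decrease only like powers of $1/\log N$. We handle them all at once by averaging an estimating equation over the conditional law of the process given its signs, and by showing that this law is insensitive to the parameter used to compute it.

Section \ref{sec2} introduces a multidimensional sign change statistic, and Section \ref{sec3} derives the estimator for $d\neq0.5$. The tests are constructed in Section \ref{sec4}, and the lower bounds are stated in Section \ref{sec5}. The proofs are in Section \ref{sec6}, with three lemmas in the Appendix.

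\section{The multidimensional sign change statistic}\label{sec2}

In this section and the next, $d$ belongs to a compact subset ${\cal D}$ of $(0,1.5)\setminus\{0.5\}$. All bounds, including the symbols $O_\P$, are uniform over $d\in{\cal D}$ and over the processes satisfying Assumption $VG(d,\beta,L)$.

Let $S_t$ be the sign of $Y_t$, and let $I(s,t)=\1_{\{S_s\neq S_t\}}$. This is the indicator that $|Y_s+Y_t|/(|Y_s|+|Y_t|)<1$, which is the only feature of the IR function that does not depend on $(\sigma_s,\sigma_t)$. Fix an integer $p\geq2$. For a scale $m$, put $M=3\cdot2^pm$ and define
\begin{equation}\label{SC}
SC_j(m):=\sum_{t=1}^{N-M}\ \frac1{m^2}\sum_{i=1}^m\ \sum_{k=2m+1}^{3m}I(t+2^ji,\,t+2^jk),\qquad j=0,\ldots,p.
\end{equation}
Write $n=N/m$. The informative part of $SC_j(m)$ has size $\mu$, where $\mu=Nm^{2H}$ if $H<0$ and $\mu=Nn^{-H}$ if $H>0$. For an integer $K\geq1$ and $x\neq0$, set
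\[
P_{K,x}(z):=\prod_{l=0}^K\big(z-4^{lx}\big)\quad\mbox{if }x<0,\qquad\quad P_{K,x}(z):=\prod_{|l|<K}\big(z-2^{(2l+1)x}\big)\quad\mbox{if }x>0.
\]
The filter $P_{K,H}$ removes the signal together with its leading distortions, in the manner of Richardson extrapolation.

\begin{prop}\label{P1}
Let $c_1=\min\big(\beta,\min_{d\in{\cal D}}|d-0.5|\big)$. Assume that the polynomial $\sum_{j=0}^pw_jz^j$ has bounded coefficients and is divisible by $P_{K,H}$. Then, for $m$ and $n$ large enough,
\[
\Big\|\sum_{j=0}^pw_j\,SC_j(m)\Big\|_2\leq C\,\mu\,\big(n^{-\kappa/2}+m^{-\beta}+m^{-c_1K}+n^{-c_1K}\big).
\]
\end{prop}

Put $z(x)=4^x$ for $x<0$ and $z(x)=2^x$ for $x>0$. Then $z(x)$ is a simple root of $P_{K,x}$, and it is the root that carries the signal.

\begin{property}\label{signal}
Assume that $N^c\leq m\leq N^{1-c}$ for some $c>0$. There are $c'>0$ and random variables $\alpha_0,\alpha_1$, with $\alpha_0=0$ if $d>0.5$, such that
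\[
SC_j(m)=\alpha_0+\alpha_1\,z(H)^j+O_\P(\mu N^{-c'})\quad(0\leq j\leq p),\qquad\mbox{and}\qquad \mu/\alpha_1=O_\P(1).
\]
\end{property}

\begin{rem}
For $d>0.5$, $\alpha_1/\mu$ stays random in the limit, being proportional to a local time. For additive functionals of fractional Brownian motion, corrections involving derivatives of the local time are studied by Jaramillo {\it et al.} (2021). The factors of $P_{K,H}$ with $l>0$ remove corrections of this kind.
\end{rem}

\section{The data-driven version of the estimator}\label{sec3}

The best scale depends on $d$, so we proceed in two steps. Take an integer $K\geq\max(1,\beta)/c_1$ and $p=2K$. With $m=\lceil\sqrt N\rceil$, let $\check H$ be a point $x$ of ${\cal D}-0.5$ for which $z(x)$ is closest to the ratio
\[
\frac{SC_2(m)-SC_1(m)}{SC_1(m)-SC_0(m)}
\]
(any point if the denominator vanishes). Put $\check\kappa=\min(1,1-\check H)$, and let $\widehat m$ be the smallest power of two that is at least $N^{\check\kappa/(2\beta+\check\kappa)}$. Write $P_{K,x}(z)=\sum_jw_j(x)z^j$ and
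\[
T_N(x):=\sum_{j=0}^pw_j(x)\,SC_j(\widehat m).
\]
Let $\widehat H$ be a zero of $T_N$ nearest to $\check H$, with $\widehat H=\check H$ if there is none. Our estimator is $\widehat d_N^{SC}:=0.5+\widehat H$.

\begin{thm}\label{T1}
Uniformly over $d\in{\cal D}$, over the processes satisfying Assumption $VG(d,\beta,L)$, and over all positive sequences $(\sigma_t)$, deterministic or random,
\[
\widehat d_N^{SC}-d=O_\P\big(r_N(d)\big).
\]
\end{thm}

For $0<d<0.5$, one bit per observation thus gives the rate $N^{-\beta/(2\beta+1)}$ of fully observed Gaussian series, with no logarithmic loss.

\section{Stationarity and nonstationarity tests}\label{sec4}

Here ${\cal D}$ is any compact subset of $(0,1.5)$, and it may contain $0.5$. The level $0$ has no special status near the border. Indeed the variance of the stationary process diverges as $d\uparrow0.5$, and a path of given length stops crossing $0$. We therefore allow a general level and observe
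\begin{equation}\label{level}
S_t=1\ \mbox{ if }X_t>a,\qquad S_t=-1\ \mbox{ otherwise},
\end{equation}
where $a$ is an unknown random variable that may depend on the whole path. This covers the data $Y_t=\sigma_t(X_t-a)$, and in particular \eqref{model}. It also covers $Y_t=G(X_t)$ with $G$ unknown and strictly increasing, once the sample median is subtracted. For the powers $|r_t|^\theta$ of log-returns examined by Bardet and Dola (2012), the decision is then the same for every $\theta>0$.

Nothing can be learned if all the signs agree. Let $\widehat p$ be the proportion of positive signs, fix $\pi_0\in(0,0.5)$, and define the observable event
\[
E_N:=\{\pi_0\leq\widehat p\leq1-\pi_0\}.
\]
When $a$ is the sample median, it holds almost surely for large $N$. We write $\ell=\log N$ from now on.

\subsection{A rough localization of $d$}

Let $\widehat q$ be the proportion of dates $t$ with $S_t\neq S_{t+\lceil\sqrt N\rceil}$. Let $q(p,\varrho)$ be the probability that two standard Gaussian variables with correlation $\varrho$ fall on opposite sides of $\Phi^{-1}(p)$, where $\Phi$ is the standard Gaussian distribution function. The function $q$ is continuous on $[0,1]^2$, and strictly decreasing in $\varrho$ when $0<p<1$.

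\begin{prop}\label{P2}
Consider a sequence of processes satisfying Assumption $VG(d,\beta,L)$, with $d\in{\cal D}$ depending on $N$ and $H\ell\to x\in[-\infty,\infty]$. Then
\[
\sup_{a\in\R}\big|\widehat q-q\big(\widehat p,(1+e^{-x})^{-1}\big)\big|\longrightarrow0\quad\mbox{in probability.}
\]
\end{prop}

This decides the question unless $|d-0.5|\leq1/\ell$. It remains to pass from this logarithmic accuracy to a polynomial one.

\subsection{Parameters compatible with the signs}

Put $m=\lceil N^{1/(2\beta+1)}\ell\rceil$ and $n=\lfloor N/m\rfloor$. We use only ${\bf S}=(S_m,S_{2m},\ldots,S_{nm})$. For $\theta=(x,y)$ in $\Theta:=[-1,1]\times[\beta+0.5,\,30(2\beta+1)]$, define $\gamma_\theta(0)=0$ and
\begin{equation}\label{gamma}
\gamma_\theta(h):=2+\frac y\ell\,v_{x/\ell}(h)=2+y\int_0^{(\log h)/\ell}e^{2xu}\,du\qquad(h\geq1).
\end{equation}
We shall see that, up to location and scale, $(X_{mj})_j$ is close in law to $Z+\xi$. Here $Z$ is Gaussian with variogram $\gamma_\theta$, $x=H\ell$, and $\xi$ is an independent standard white noise.

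Let $\R^n_0$ be the space of vectors whose coordinates sum to zero. For a sequence $\gamma$, define the symmetric operator $\Sigma[\gamma]$ on $\R_0^n$ by $\langle\Sigma[\gamma]{\bf c},{\bf c}\rangle=-\frac12\sum_{i,j}c_ic_j\gamma(|i-j|)$. By Lemma \ref{Lmat}, $\Sigma_\theta:=\Sigma[\gamma_\theta]$ is positive definite for large $N$. Let $Q_\theta$ be its inverse, extended by zero on constant vectors. For a nonconstant ${\bf s}\in\{-1,1\}^n$, define the probability measure
\begin{equation}\label{post}
\Pi_\theta^{\bf s}(dz)\ \propto\ e^{-\langle Q_\theta z,z\rangle/2}\prod_{j=1}^n\Phi(s_jz_j)\,dz\qquad\mbox{on }\R^n.
\end{equation}
It is the law of $Z$ given that $Z+\xi$ has signs ${\bf s}$, when the level of $Z$ has a flat prior. We write $\Pi_\theta^{\bf s}[\,\cdot\,]$ for its expectations.

Fix $\epsilon>0$ with $3\epsilon<\beta/(2\beta+1)$, and put
\[
h_1=\lceil N^\epsilon\rceil,\qquad h_2=h_1^2,\qquad\rho_N=N^{-\beta/(2\beta+1)+3\epsilon}.
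\]
Fix $A>0$ and two smooth compactly supported functions $g$ and $\psi$ such that $0\leq g\leq1$, $|\psi'|\leq1$, and $g(u)=1$, $\psi(u)=u$ for $|u|\leq A$. For $z\in\R^n$ and a lag $h$, let $U_t=(z_t+z_{t+h})/2$ and $\Delta_t=z_{t+h}-z_t$, and set
\[
{\cal A}_h(z)=\sum_{t=1}^{n-h}g(U_t)\,\Delta_t\psi(\Delta_t),\qquad{\cal B}_h(z)=\sum_{t=1}^{n-h}g(U_t)\,\psi'(\Delta_t),\qquad{\cal E}_\theta(z)=\frac1\ell\langle\Omega Q_\theta z,Q_\theta z\rangle.
\]
The operator $\Omega$ on $\R_0^n$ is defined by $\langle\Omega{\bf c},{\bf c}\rangle=\frac1{2\pi}\int_{-\pi}^\pi|\widehat{\bf c}(\lambda)|^2|\lambda|^{-1}d\lambda$, where $\widehat{\bf c}(\lambda)=\sum_jc_je^{ij\lambda}$. We call $\theta$ {\em compatible} with ${\bf s}$ if, for $h=h_1$ and $h=h_2$,
\begin{equation}\label{compat}
\big|\Pi_\theta^{\bf s}[{\cal A}_h-\gamma_\theta(h){\cal B}_h]\big|\leq\sqrt n\,N^{2\epsilon},\qquad\Pi_\theta^{\bf s}[{\cal B}_h]\geq\frac n4,\qquad\Pi_\theta^{\bf s}[{\cal E}_\theta]\leq\frac n{\sqrt\ell}.
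\end{equation}
The first condition is Stein's identity for the increments of $Z$. It is restricted to the levels at which the signs are informative, and averaged over the unobserved data as in the EM algorithm (Dempster {\it et al.}, 1977). The other two conditions make this equation stable. The compatible parameters form a compact set.

\begin{prop}\label{P3}
Let $A$ be large enough, depending only on $\beta$ and $\pi_0$.
\begin{enumerate}
\item For large $N$ and every nonconstant ${\bf s}$, any two parameters compatible with ${\bf s}$ are at distance at most $\rho_N$.
\item Under Assumption $VG(d,\beta,L)$ with $|H|\leq1/\ell$, there is a nonrandom $\theta=(H\ell,y)\in\Theta$ such that
\[
\P\big(E_N\mbox{ holds, and }{\bf S}\mbox{ is constant or }\theta\mbox{ is not compatible with }{\bf S}\big)\longrightarrow0,
\]
uniformly over these processes and over all random levels $a$.
\end{enumerate}
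\end{prop}

\subsection{The two tests}

Set $\widetilde x=1$ if $\widehat q<q(\widehat p,0.6)$, and $\widetilde x=-1$ if $\widehat q>q(\widehat p,0.4)$. Otherwise let $\widetilde x$ be the smallest first coordinate of a parameter compatible with ${\bf S}$, or $0$ if there is none. Define
\[
\widetilde{\cal S}_N:=\1_{\{\widetilde x>\rho_N\}},\qquad\widetilde{\cal T}_N:=\1_{\{\widetilde x<-\rho_N\}},\qquad\widetilde d_N:=0.5+\widetilde x/\ell.
\]
The decision rules are the following:
\begin{itemize}
\item the hypothesis $H_0$ of stationarity ($d<0.5$) is rejected when $\widetilde{\cal S}_N=1$;
\item the hypothesis $H_0'$ of nonstationarity ($d\geq0.5$) is rejected when $\widetilde{\cal T}_N=1$.
\end{itemize}

\begin{thm}\label{T2}
Let $A$ be as in Proposition \ref{P3}. The following probabilities tend to zero, uniformly over $d\in{\cal D}$ in the indicated range, over the processes satisfying Assumption $VG(d,\beta,L)$, and over all random levels $a$:
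\begin{enumerate}
\item $\P(\widetilde{\cal S}_N=1,\,E_N)$ for $d\leq0.5$, and $\P(\widetilde{\cal S}_N=0,\,E_N)$ for $d\geq0.5+\rho_N$;
\item $\P(\widetilde{\cal T}_N=1,\,E_N)$ for $d\geq0.5$, and $\P(\widetilde{\cal T}_N=0,\,E_N)$ for $d\leq0.5-\rho_N$;
\item $\P(|\widetilde d_N-d|>\rho_N,\,E_N)$ for $|d-0.5|\leq1/(4\ell)$.
\end{enumerate}
\end{thm}

\section{Optimality of the rates}\label{sec5}

The next result shows that the exponents in Theorems \ref{T1} and \ref{T2} cannot be improved, even if the trend is known to be deterministic.

\begin{thm}\label{T3}
Let $d_0\in(0,1.5)$ and $\beta>0$, let $L$ be large enough, and put $\delta_N=r_N(d_0)/\log^4N$. The suprema below are taken over the processes satisfying Assumption $VG(d,\beta,L)$ and over deterministic positive sequences $(\sigma_t)$.
\begin{enumerate}
\item If $d_0\neq0.5$, every estimator $\widehat d$ based on \eqref{model} satisfies
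\[
\liminf_{N\to\infty}\ \max_{d\in\{d_0,\,d_0+\delta_N\}}\ \sup\ \P\big(|\widehat d-d|\geq\delta_N/2\big)\geq\frac12.
\]
\item If $d_0=0.5$, let $Y_t=\sigma_t(X_t-a)$, where $a$ is the midpoint of the order statistics of ranks $\lfloor N/2\rfloor$ and $\lfloor N/2\rfloor+1$ of $X_1,\ldots,X_N$. For every test of $d=0.5-\delta_N/2$ against $d=0.5+\delta_N/2$, the suprema of the two error probabilities have a sum of at least $1-o(1)$.
\end{enumerate}
\end{thm}

At a unit root, for instance, the rate is $N^{-\beta/(4\beta+1)}$, which is slower than $N^{-1/4}$ for every $\beta$. For $\beta=2$, the exponent without trend is $2/5$ for all $d$. With an arbitrary trend it takes the following values.
\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
$d$&$(0,0.5]$&$0.75$&$1$&$1.25$\\
\hline
optimal exponent&$2/5$&$6/19$&$2/9$&$2/17$\\
\hline
\end{tabular}
\end{center}

\begin{rem}
Our results concern rates. The procedures use $\beta$, and we prove no limit distribution for them. The test at the border relies on a contraction factor of order $(\log N)^{-1/4}$. It shows what is statistically possible, and we make no claim about its accuracy in samples of moderate size.
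\end{rem}

\section{Proofs}\label{sec6}

The positive constants $C,c$ depend only on ${\cal D},\beta,L$ and on the fixed tuning parameters, and $N$ is large. Since the signs do not depend on the scale of $X$, we take $c_0=1$ except in the proof of Theorem \ref{T3}. By \eqref{VG},
\begin{equation}\label{V1}
\nabla V(h)=\nabla v_H(h)\big(1+O(h^{-\beta})\big),\qquad|\nabla V(h)|\leq Ch^{2H-1},\qquad|\nabla^2V(h)|\leq Ch^{2H-2}.
\end{equation}
Hence $V(h)\leq C(1+v_H(h))$ for all $h\geq1$, and $V(h)\geq c\,v_H(h)$ for $h\geq C$.

\begin{proof}[Proof of Proposition \ref{P1}]
Let $\av$ denote the average over $(i,k)$ in \eqref{SC}. We must bound $\E(\sum_tF_t)^2$, where
\[
F_t=\sum_jw_j\av I(t+2^ji,\,t+2^jk).
\]
All the lags $2^j(k-i)$ lie in $[m,M]$.

\medskip\noindent{\bf Case $H<0$.} The autocorrelation of $X$ is $\rho(h)=1-V(h)/V(\infty)$, and $c\leq V(\infty)\leq C$. By \eqref{V1}, $\rho(h)=b\,h^{2H}(1+O(h^{-\beta}))$ with $c\leq b\leq C$, and $|\nabla\rho(h)|\leq Ch^{2H-1}$. Since $\sum_jw_j=0$,
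\[
F_t=-\frac12\sum_jw_j\Big(\frac1m\sum_iS_{t+2^ji}\Big)\Big(\frac1m\sum_kS_{t+2^jk}\Big).
\]
The $m$ Gaussian variables in each bracket have a correlation matrix with largest eigenvalue $\lambda\leq Cm^{1+2H}$. By Lemma \ref{Lknown}(a), the sum of their signs has Laplace transform at most $(\cosh\lambda u)^{m/\lambda}\leq e^{m\lambda u^2/2}$. Each bracket therefore has $L^4$ norm at most $Cm^H$, and $\|F_t\|_2\leq Cm^{2H}$. The pairs with $|t-s|<2M$ contribute at most $CNm^{1+4H}=C\mu^2/n$.

Now let $r=t-s\geq2M$. The expectation of the product of the signs of four standard Gaussian variables is a $C^\infty$ function of their six correlations near the origin. It vanishes when only one correlation is nonzero, so its gradient vanishes at the origin. The correlations occurring in $\E F_sF_t$ are $O(m^{2H})$, and so is the gradient there. Replacing the four cross-correlations by $\rho(r)$ thus costs $O(m^{2H}\cdot mr^{2H-1})$. Let $\Gamma_r(\cdot,\cdot)$ be the resulting function of the two remaining correlations, and let ${\cal L}f=\sum_jw_j\av f\big(\rho(2^j(k-i))\big)$. Then
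\begin{equation}\label{far1}
4\,\E F_sF_t=({\cal L}\otimes{\cal L})\Gamma_r+O\big(m^{4H}(r/m)^{2H-1}\big).
\end{equation}
The remainders sum to $O(\mu^2/n)$. In ${\cal L}f$, replace $\rho(h)$ by $bh^{2H}$ and then $f$ by its Taylor polynomial of degree $K$ at $0$. The polynomial contributes nothing, because $\sum_jw_j4^{lHj}=0$ for $0\leq l\leq K$. Hence
\[
|{\cal L}f|\leq C\,\|f\|_{C^{K+1}}\,m^{2H}(m^{-\beta}+m^{2HK}),
\]
the norm being taken on a fixed neighborhood of $0$. Applying this in each variable gives $|({\cal L}\otimes{\cal L})\Gamma_r|\leq Cm^{4H}(m^{-\beta}+m^{2HK})^2$, which completes this case.

\medskip\noindent{\bf Case $H>0$.} Here $V(h)=h^{2H}/(2H)+O(h^{2H-c_1})$ and $\mu=mn^{1-H}$. Let $A_0\geq2M/m$ be a large constant.

\smallskip\noindent{\bf Step 1: close dates.} The probability that two centered Gaussian variables have different signs is their angle in $L^2$ divided by $\pi$. Therefore
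\begin{equation}\label{one}
\E F_t^2\leq C\,\E|F_t|\leq C\min\big(1,(m/t)^H\big).
\end{equation}
The dates $t<A_0m$ contribute at most $Cm$ to $|\sum_tF_t|$, and we discard them. By \eqref{one}, the pairs with $|t-s|<A_0m$ contribute at most $Cm^2n^{1-H}=C\mu^2n^{-\kappa}$ to the second moment.

\smallskip\noindent{\bf Step 2: comparison with independent increments.} Let $r=t-s$ and $\tau=\min(s,r)\geq A_0m$. Take dates $s_1<s_2$ occurring in a term of $F_s$, and $t_1<t_2$ occurring in a term of $F_t$. Put
\[
U_1=\tfrac12(X_{s_1}+X_{s_2}),\quad U_2=\tfrac12(X_{t_1}+X_{t_2}),\quad\Delta_1=X_{s_2}-X_{s_1},\quad\Delta_2=X_{t_2}-X_{t_1},\quad x_i=\Var\,\Delta_i.
\]
Both sign changes occur exactly when $|U_i|<|\Delta_i|/2$ for $i=1,2$. Let $\Sigma$ be the covariance matrix of $(X_s,X_t)$. We compare the true law with a reference law, under which $\Delta_1$, $\Delta_2$ and $(U_1,U_2)$ are independent, with variances $x_1$, $x_2$ and covariance matrix $\Sigma-\frac14\mathrm{diag}(x_1,x_2)$. We use the coordinates
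\[
U_1/s^H,\qquad(U_2-U_1)/r^H,\qquad\Delta_1/m^H,\qquad\Delta_2/m^H.
\]
Treating $v\leq u$ and $v>u$ separately, \eqref{V1} gives
\begin{equation}\label{mixed}
|\nabla V(u+v)-\nabla V(u)|\leq Cu^{H-1}v^H.
\end{equation}
Let $\phi(s,r)=\Cov(X_s,X_t-X_s)=\frac12(V(s+r)-V(s)-V(r))$. By \eqref{VG}, the correlation of $X_s$ and $X_t-X_s$ differs by $O(m^{-c_1})$ from its value for fractional Brownian motion. The latter is bounded away from $\pm1$, since it is continuous in $s/r$ and vanishes at $0$ and $\infty$. Thus
\begin{equation}\label{Sig}
\Sigma\geq c\,\tau^{2H}\mathrm{Id},\qquad\det\Sigma\geq c\,(sr)^{2H},
\end{equation}
and for large $A_0$ the reference covariance matrix of the four coordinates has eigenvalues in $[c,C]$.

The true values of $\Var\,U_1$, $\Var(U_2-U_1)$ and $\Cov(U_1,U_2-U_1)$ are obtained from the reference values by replacing $V(s)$, $V(r)$ and $\phi(s,r)$ with the averages of $V(s_i)$, $V(t_j-s_i)$ and $\phi(s_i,t_j-s_i)$ over $i,j\in\{1,2\}$. By \eqref{V1} and \eqref{mixed}, the normalized entries change by $O(m/\tau)$. The same inequalities give
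\begin{gather*}
\Cov(\Delta_1,U_1)=O(ms^{2H-1}),\qquad\Cov(\Delta_2,U_1)=O(mr^{H-1}s^H),\\
\Cov(\Delta_i,U_2-U_1)=O(mr^{2H-1}),\qquad\Cov(\Delta_1,\Delta_2)=O(m^2r^{2H-2}).
\end{gather*}
After normalization, the block of covariances between $U$ and $\Delta$ is $O((m/\tau)^{1-H})$, and the last entry is $O((m/\tau)^{2-2H})$.

For fixed values $(u,v)$ of the last two coordinates, the section of our event has area $(m/s)^H(m/r)^H|uv|$. Its probability is therefore $O((m/s)^H(m/r)^H)$. So are the first two derivatives of this probability with respect to the covariance matrix, near the reference matrix. The event is invariant under $\Delta\mapsto-\Delta$, so its probability is an even function of the block between $U$ and $\Delta$. Consequently the true and reference probabilities differ by at most
\begin{equation}\label{err}
C\,(m/s)^H(m/r)^H(m/\tau)^{\min(1,\,2-2H)}.
\end{equation}

\smallskip\noindent{\bf Step 3: the reference law.} For a standard Gaussian $\xi$ we have $\E\sin(u|\xi|)=\sqrt{2/\pi}\,e^{-u^2/2}\int_0^ue^{v^2/2}dv$. By Fourier inversion, the reference probability is
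\begin{equation}\label{four}
\frac1{4\pi^2}\int_{\R^2}e^{-\langle\Sigma\eta,\eta\rangle/2}\,J(\eta_1^2,x_1)\,J(\eta_2^2,x_2)\,d\eta,\qquad J(\omega,x)=\sqrt{\frac{2x}\pi}\int_0^1e^{\omega xu^2/8}du.
\end{equation}
For $m\leq h\leq M$, \eqref{VG} gives $V(h)=m^{2H}(y_h+\zeta+O(m^{-\beta}))$. Here $y_h=(h/m)^{2H}/(2H)$, and $\zeta=O(m^{-c_1})$ does not depend on $h$. With $\omega=m^{2H}\eta_1^2$, we have $J(\eta_1^2,m^{2H}y)=m^HJ(\omega,y)$.

Expand $J(\omega,y_h+\zeta)$ in $(\omega,\zeta)$ up to total degree $K-1$. The coefficient of $\omega^l\zeta^{l'}$ is a constant times $y_h^{l-l'+1/2}$, and the weights $w_j$ annihilate it because $|l-l'|<K$. The remainder is at most $C(\omega+|\zeta|)^Ke^{C\omega}$. Hence
\[
\Big|\sum_jw_j\av J\big(\eta_1^2,V(2^j(k-i))\big)\Big|\leq Cm^H\big(m^{-\beta}+m^{-c_1K}+\omega^K\big)e^{C\omega}.
\]
Use this bound in both variables in \eqref{four}. By \eqref{Sig}, the factors $e^{C\omega}$ are absorbed by the Gaussian term when $A_0$ is large. The reference value of $\E F_sF_t$ is thus bounded in modulus by
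\begin{equation}\label{ref}
C\,(m/s)^H(m/r)^H\big(m^{-2\beta}+m^{-2c_1K}+(m/\tau)^{4HK}\big).
\end{equation}

\smallskip\noindent{\bf Step 4: summation.} We have $\sum_{s\leq N}(m/s)^H\leq C\mu$. If $\nu\geq\nu'+c$ and $\nu'\geq0$, we also have $\sum_{m\leq s\leq N}(m/s)^{H+\nu}\leq C\mu\,n^{-\min(\kappa,\nu')}$. Apply this to \eqref{err} with $\nu'=1-H$, and to \eqref{ref} with $\nu'=2HK$. The proposition follows.
\end{proof}

\begin{proof}[Proof of Property \ref{signal}]
Apply Proposition \ref{P1} with $K=1$ to the polynomials $z^jP_{1,H}(z)$. This gives the expansion, with $\alpha_1=(SC_1-SC_0)/(4^H-1)$ if $H<0$ and $\alpha_1=SC_0$ if $H>0$. It remains to bound $|\alpha_1|$ from below.

Let $H<0$. The arcsine law gives $\E(SC_1-SC_0)\geq c\mu$. Formula \eqref{far1} and the bound for close pairs used only $\sum_jw_j=0$, so they hold for $w=(-1,1,0,\ldots)$. For these weights $|{\cal L}f|\leq Cm^{2H}\|f\|_{C^1}$. Moreover $4\,\E F_s\E F_t=({\cal L}\otimes{\cal L})\Gamma_\infty$, where $\Gamma_\infty$ corresponds to zero cross-correlations, and $\|\Gamma_r-\Gamma_\infty\|_{C^2}\leq Cm^{2H}$. Hence $\Var(SC_1-SC_0)\leq C\mu^2(n^{-1}+m^{2H})=o(\mu^2)$.

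Let $H>0$. It is enough to consider sequences of processes with $H\to H^*>0$. The covariance of $B_N(u)=X_{\lceil Nu\rceil}/\sqrt{V(N)}$ then converges to that of a standard fractional Brownian motion $B$ of index $H^*$. Let $\varphi_\eta$ be the ${\cal N}(0,\eta^2)$ density, and put
\[
\Lambda_{N,\eta}=\int_0^1\varphi_\eta(B_N(u))\,du\quad(\eta>0),\qquad\Lambda_{N,0}=\frac{\sqrt{V(N)}\ SC_0}{N\av\sqrt{2V(k-i)/\pi}}.
\]
Thus $\Lambda_{N,0}$ is of the order of $SC_0/\mu$. Let $f^{\eta,\eta'}_{u,v}$ be the density at the origin of $(B(u)+\eta\xi,B(v)+\eta'\xi')$, where $\xi,\xi'$ are standard Gaussian variables independent of each other and of $B$. We claim that, for $\eta,\eta'\geq0$,
\[
\E\,\Lambda_{N,\eta}\Lambda_{N,\eta'}\longrightarrow\int_0^1\!\!\int_0^1f^{\eta,\eta'}_{u,v}\,du\,dv.
\]
Indeed, for fixed $u\neq v$, the covariance bounds of Step 2 above show that the normalized increments $\Delta_i$ are asymptotically independent of $(B_N(u),B_N(v))$. Conditioning on these increments gives the convergence of the integrands. For domination, take $w=(1,0,\ldots)$. Step 2 and \eqref{one} give $\E F_s\leq C(m/s)^H$ and $\E F_sF_{s+r}\leq C(m/s)^H(m/r)^H$ for all $s,r\geq1$, and the diagonal $r=0$ is negligible.

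For $u<v$ we have $f^{\eta,\eta'}_{u,v}\leq Cu^{-H^*}(v-u)^{-H^*}$. Hence $\lim_{\eta\to0}\lim_N\E(\Lambda_{N,0}-\Lambda_{N,\eta})^2=0$. For fixed $\eta>0$, the bounded variable $\Lambda_{N,\eta}$ converges in law to $\int_0^1\varphi_\eta(B(u))du$, since its moments converge. Therefore $\Lambda_{N,0}$ converges in law to $\Lambda(1)$, where $\Lambda(u)$ is the local time of $B$ at zero on $[0,u]$.

Finally $\Lambda(1)>0$ almost surely, by a classical argument. By self-similarity, $\P(\Lambda(u)>0)$ does not depend on $u$. So $\{\Lambda(1)>0\}$ agrees almost surely with the scale invariant event that $\Lambda(u)>0$ for all $u>0$. The stationary Gaussian process $e^{-H^*v}B(e^v)$ has a covariance tending to zero and is thus ergodic. The event has probability $0$ or $1$, and $\E\Lambda(1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Property \ref{signal}, $\check H-H=O_\P(N^{-c'})$. Put $m^*=N^{\kappa/(2\beta+\kappa)}$. With probability tending to one, $\widehat m$ is one of the at most four powers of two in $[m^*/2,4m^*]$. We may therefore treat it as deterministic. Proposition \ref{P1} and the choice of $K$ give $T_N(H)=O_\P(\mu\,r_N(d))$.

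For $x$ of the same sign as $H$ we have $\alpha_0P_{K,x}(1)=0$. Property \ref{signal} thus yields $T_N'(x)=\alpha_1\,\partial_xP_{K,x}(z(H))+O_\P(\mu N^{-c'})$, uniformly for $x$ near $H$. Since $z(H)$ is a simple root of $P_{K,H}$ and $z'(H)\neq0$, we have $|\partial_xP_{K,x}(z(H))|\geq c$ on a neighborhood of $H$ of fixed length. With probability tending to one, $T_N$ has exactly one zero in this neighborhood, at distance at most $C|T_N(H)/\alpha_1|=O_\P(r_N(d))$ from $H$. As $\check H$ is consistent, this zero is $\widehat H$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Put $h=\lceil\sqrt N\rceil$. Passing to a subsequence, we may assume that $H\to H^*$.

Suppose first that $H^*\leq0$. Then $v_H(N)/N^{2H}=\int_0^\ell e^{-2Hu}du\to\infty$. By \eqref{V1}, $V(r)/V(N)$ is bounded for $r\leq N$, and tends to $1$ uniformly on $\eta N\leq r\leq N$ for each $\eta>0$. Let $\overline X$ be the sample mean and $\widetilde X_t=(X_t-\overline X)/\sqrt{V(N)/2}$. It follows that
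\[
\Cov(\widetilde X_s,\widetilde X_t)=1-V(|t-s|)/V(N)+o(1),\qquad\mbox{uniformly in }s,t\leq N.
\]
Moreover $V(h)/V(N)\to1/(1+e^x)$. This is immediate if $H^*<0$, where $x=-\infty$. If $H^*=0$, it follows from $V(h)/V(N)\sim v_H(\sqrt N)/v_H(N)=1/(1+N^H)$.

Hence $(\widetilde X_t,\widetilde X_{t+h})$ converges in law, uniformly in $t$, to a standard Gaussian pair with correlation $(1+e^{-x})^{-1}$. Two such pairs at distance at least $\eta N$ are asymptotically independent. By Chebyshev's inequality, their empirical distribution converges weakly in probability to the same limit. The limiting distribution function is continuous, so the distribution functions converge uniformly. This proves the claim. The same argument applies to the dates $m,2m,\ldots,nm$ of Section \ref{sec4} and gives
\begin{equation}\label{sub}
\sup_{a\in\R}\Big|\frac1n\#\{j\leq n:S_{mj}=1\}-\widehat p\,\Big|\longrightarrow0\quad\mbox{in probability.}
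\end{equation}

Suppose now that $H^*>0$, so that $x=\infty$. We must show that $\sup_a\widehat q\to0$. A sign change at $(t,t+h)$ forces $|X_{t+h}-X_t|>\eta N^H$ or $|X_t-a|\leq\eta N^H$. The proportion of dates of the first kind tends to zero in mean. For every $a$, the square of the proportion of the second kind is at most the proportion of pairs with $|X_s-X_t|\leq2\eta N^H$. The latter has mean at most $C\eta+o(1)$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}, part 1]
Let $\theta_0,\theta_1$ be compatible with ${\bf s}$, and put $\delta=|\theta_0-\theta_1|$. We replace the subscripts $\theta_0,\theta_1$ by $0,1$ and omit ${\bf s}$.

\smallskip\noindent{\bf Step 1: entropy.} The density $d\Pi_1/d\Pi_0$ depends only on the projection of $z$ on $\R^n_0$. Its logarithm has gradient $(Q_0-Q_1)z=Q_0{\bf v}$, where ${\bf v}=(\Sigma_1-\Sigma_0)Q_1z$. Since $\Phi$ is log-concave, Pr\'ekopa's theorem shows that the projection of $\Pi_0$ has a log-concave density with respect to ${\cal N}(0,\Sigma_0)$. Lemma \ref{Lknown}(c) gives $\KL(\Pi_1\|\Pi_0)\leq\frac12\Pi_1[\langle Q_0{\bf v},{\bf v}\rangle]$. By Lemma \ref{Lmat}(1), for all ${\bf c}\in\R^n_0$,
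\[
\langle{\bf v},{\bf c}\rangle^2\leq C\delta^2\,{\cal E}_1(z)\,\ell^{-1}\langle\Omega{\bf c},{\bf c}\rangle\leq C\delta^2\,{\cal E}_1(z)\,\langle\Sigma_0{\bf c},{\bf c}\rangle.
\]
Taking ${\bf c}=Q_0{\bf v}$ gives $\langle Q_0{\bf v},{\bf v}\rangle\leq C\delta^2{\cal E}_1(z)$. By the last condition in \eqref{compat},
\begin{equation}\label{KL}
\KL(\Pi_1\|\Pi_0)\leq C\delta^2n\,\ell^{-1/2}.
\end{equation}

\smallskip\noindent{\bf Step 2: transport.} Each term of ${\cal A}_h$ and ${\cal B}_h$ is a smooth function of $(z_t,z_{t+h})$ supported in a fixed square $(-A',A')^2$. Let $[u]$ be the point of $[-A',A']$ nearest to $u$. Then
\[
|{\cal A}_h(z)-{\cal A}_h(z')|+|{\cal B}_h(z)-{\cal B}_h(z')|\leq C\sum_j\big|[z_j]-[z_j']\big|.
\]
The function $f=-\log\Phi$ is convex, and $f''\geq c$ on $[-A',A']$. Therefore
\[
f(v)-f(u)-f'(u)(v-u)\geq\tfrac c2\big([v]-[u]\big)^2\qquad\mbox{for all }u,v.
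\]
Apply Lemma \ref{Lknown}(d) to $\Pi_0$, whose potential is $\frac12\langle Q_0z,z\rangle+\sum_jf(s_jz_j)$ up to a constant. By \eqref{KL}, there is a coupling $(Z,Z')$ of $\Pi_0$ and $\Pi_1$ with $\E\sum_j([Z_j]-[Z_j'])^2\leq C\delta^2n\ell^{-1/2}$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{contr}
\big|\Pi_0[{\cal A}_h]-\Pi_1[{\cal A}_h]\big|+\big|\Pi_0[{\cal B}_h]-\Pi_1[{\cal B}_h]\big|\leq C\delta\,n\,\ell^{-1/4}.
\end{equation}

\smallskip\noindent{\bf Step 3: conclusion.} By \eqref{compat} and \eqref{contr}, for $h=h_1,h_2$,
\[
\frac n4\,|\gamma_0(h)-\gamma_1(h)|\leq\big|\Pi_0[{\cal A}_h-\gamma_0(h){\cal B}_h]\big|+\big|\Pi_0[{\cal A}_h-\gamma_1(h){\cal B}_h]\big|\leq2\sqrt n\,N^{2\epsilon}+C\delta\,n\,\ell^{-1/4}.
\]
Let $\epsilon_N=(\log h_1)/\ell$, which tends to $\epsilon$. By \eqref{gamma},
\[
\frac{\gamma_\theta(h_2)-2}{\gamma_\theta(h_1)-2}=1+e^{2\epsilon_Nx},\qquad\gamma_\theta(h_1)-2=y\int_0^{\epsilon_N}e^{2xu}du.
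\]
Thus $\theta$ is a Lipschitz function of $(\gamma_\theta(h_1),\gamma_\theta(h_2))$, uniformly in $N$. We obtain $\delta\leq Cn^{-1/2}N^{2\epsilon}+C\ell^{-1/4}\delta$. For large $N$ this implies $\delta\leq2Cn^{-1/2}N^{2\epsilon}\leq\rho_N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}, part 2]
Call a vector of signs {\em balanced} if each sign occurs at least $\pi_0n/2$ times. Call it {\em bad} if it is balanced and the parameter $\theta$ chosen below is not compatible with it. By \eqref{sub}, it suffices to show that, with probability tending to one, no level $a\in\R$ gives a bad vector. This event depends only on the differences of the $X_{mj}$.

\smallskip\noindent{\bf Step 1: reduction to two parameters.} Since $|H|\leq1/\ell$, the limit $R(\infty)$ exists and is bounded. Put $\widetilde R(0)=0$ and $\widetilde R(h)=R(mh)-R(\infty)$ for $h\geq1$. Then $\sum_h|\nabla\widetilde R(h)|\leq Cm^{-\beta}$. Define
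\[
\varsigma^2=\tfrac14\big(v_H(m)+R(\infty)\big),\qquad\theta=\big(H\ell,\ \ell\,m^{2H}/\varsigma^2\big).
\]
We have $e^{-2}\leq m^{2H}\log m/v_H(m)\leq e^2$ and $\log m\sim\ell/(2\beta+1)$. So $\theta\in\Theta$ and $\varsigma^2\geq c\ell$. Since $v_H(mh)=v_H(m)+m^{2H}v_H(h)$, the variogram of $(X_{mj}/\varsigma)_j$ at $h\geq1$ is $\gamma_\theta(h)+2+\widetilde R(h)/\varsigma^2$. Lemma \ref{Lmat} gives $\pm\Sigma[\widetilde R]/\varsigma^2\leq Cm^{-\beta}\Sigma_\theta$.

Let $Z^0$ be centered Gaussian with variogram $\gamma_\theta$ and $Z^0_1=0$. Let $\xi$ be an independent standard white noise, and put $W^0=Z^0+\xi$. By Pinsker's inequality, the differences of $(X_{mj}/\varsigma)_j$ and those of $W^0$ are at total variation distance at most $C\sqrt n\,m^{-\beta}$, which tends to zero. We may therefore work with $W^0$.

\smallskip\noindent{\bf Step 2: bounds at a fixed level.} Fix $a\in\R$, and add it to every coordinate of $Z^0$ and $W^0$ to obtain $Z$ and $W$. The following three bounds are uniform in $a$, for $h=h_1,h_2$.

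(i) Write $Z^0_t=\langle\zeta,b_t\rangle$ with $\zeta$ a standard Gaussian vector. Then $|b_t|^2=\gamma_\theta(t-1)$ is bounded and nondecreasing in $t$. Put $k_t=b_{t+h}-b_t$ and $F(\zeta)=\sum_tg(U_t)\psi(\Delta_t)k_t$. We have
\[
\langle\zeta,F\rangle-\mathrm{div}\,F={\cal A}_h(Z)-\gamma_\theta(h){\cal B}_h(Z)-\frac12\sum_tg'(U_t)\psi(\Delta_t)\big(|b_{t+h}|^2-|b_t|^2\big),
\]
and the last sum is $O(h)$ by telescoping. The product $\langle k_s,k_t\rangle$ is half a second difference of $\gamma_\theta$ with step $h$, so it is $O(\min(1,h^2/|t-s|^2))$. The Jacobian $DF$ has the form $\sum_tk_t\otimes k_t'$ with $|k_t'|\leq C$. Hence
\[
|F|^2+\|DF\|_{HS}^2\leq C\sum_{s,t}|\langle k_s,k_t\rangle|\leq Cnh.
\]
By Lemma \ref{Lknown}(b), $\|{\cal A}_h(Z)-\gamma_\theta(h){\cal B}_h(Z)\|_k\leq C_k\sqrt n\,N^{\epsilon}$ for every fixed $k$.

(ii) The variable ${\cal E}_\theta(Z)$ is a weighted sum of independent $\chi^2_1$ variables. By Lemma \ref{Lmat}, the weights are at most $C$ and their sum is at most $Cn(\log\ell)/\ell$. By Lemma \ref{Lknown}(e), $({\cal E}_\theta(Z)-\frac12n\ell^{-1/2})_+$ has $L^2$ norm $O(n^{-9})$.

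(iii) We have $\tr\Sigma_\theta\leq Cn$ because $\gamma_\theta$ is bounded on $[0,n]$, and $\Sigma_\theta\leq C(n/\ell)\mathrm{Id}$ by Lemma \ref{Lmat}. Denote the means of the coordinates by bars. By Lemma \ref{Lknown}(e), $|Z-\overline Z|^2+|\xi|^2\leq Cn$ outside an event of probability $2N^{-20}$. If the signs of $W$ are balanced, then $\frac12\pi_0n\overline W^2\leq|W-\overline W|^2$. Outside the same event we then have $|Z|^2\leq C_1n$, with $C_1$ depending only on $\beta$ and $\pi_0$. A term of ${\cal B}_h$ equals $1$ when $|Z_t|,|Z_{t+h}|\leq A/2$, and it is always at least $-1$. So ${\cal B}_h(Z)\geq n-h-16C_1n/A^2\geq n/2$ if $A^2\geq64C_1$.

Now define
\[
{\cal J}(z)=\big({\cal E}_\theta(z)-\tfrac12n\ell^{-1/2}\big)_++\sum_{h=h_1,h_2}\Big[\big(|{\cal A}_h(z)-\gamma_\theta(h){\cal B}_h(z)|-\tfrac12\sqrt nN^{2\epsilon}\big)_++\big(\tfrac n2-{\cal B}_h(z)\big)_+\Big].
\]
Let $\mathrm{Bal}$ be the event that the signs of $W$ are balanced. The three bounds, with $k$ large in (i), give $\|{\cal J}(Z)\1_{\mathrm{Bal}}\|_2\leq Cn^{-9}$.

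\smallskip\noindent{\bf Step 3: all levels at once.} The event $\mathrm{Bal}$ implies $|a|\leq\max_j|W_j^0|$. By the Cauchy--Schwarz inequality,
\[
\int_\R\E\big[{\cal J}(Z)\1_{\mathrm{Bal}}\big]da\leq Cn^{-9}\int_\R\P\big(\max_j|W^0_j|\geq|a|\big)^{1/2}da\leq Cn^{-8}.
\]
Let $\nu$ be the product of $\P$ and Lebesgue measure in $a$. Under $\nu$, the vector $Z$ has a density proportional to $e^{-\langle Q_\theta z,z\rangle/2}$. Each nonconstant sign vector ${\bf s}$ of $W$ has finite mass, and the conditional law of $Z$ given ${\bf s}$ is $\Pi_\theta^{\bf s}$. If ${\bf s}$ is bad, Jensen's inequality gives $\Pi_\theta^{\bf s}[{\cal J}]\geq1$. Hence the bad vectors have total $\nu$-mass at most $Cn^{-8}$.

With probability $1-O(1/n)$, the coordinates of $W^0$ are at least $n^{-3}$ apart. On this event, if one level gives a bad vector, so does an interval of levels of length $n^{-3}$. The probability that such a level exists is therefore at most $C/n+Cn^{-5}$.
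\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
It is enough to consider sequences with $H\ell\to x\in[-\infty,\infty]$. We argue on $E_N$, outside events of vanishing probability. By Proposition \ref{P2}, the first case in the definition of $\widetilde x$ occurs only if $x\geq\log1.5$, and the second only if $x\leq-\log1.5$. In these cases both tests decide correctly.

The third case occurs only if $|x|\leq\log1.5<1$, and it is the only possible one if $|x|\leq1/4$. Proposition \ref{P3} then gives $|\widetilde x-H\ell|\leq\rho_N$. Thus $\widetilde x\leq\rho_N$ if $H\leq0$, and $\widetilde x\geq(\ell-1)\rho_N>\rho_N$ if $H\geq\rho_N$. This proves the first assertion. The second is symmetric, and the third is immediate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Put $\kappa=\kappa(d_0)$, $\delta=\delta_N$, $m=\lceil N^{\kappa/(2\beta+\kappa)}\rceil$ and $n=N/m$. Let $H=d_0-0.5$ in part 1 and $H=-\delta/2$ in part 2, and let $H'=H+\delta$. We construct two processes, with indices $H$ and $H'$, whose sign vectors are at total variation distance $o(1)$.

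This is sufficient. Indeed, draw the $\log\sigma_t$ independently and uniformly on $[-D,D]$. As $D\to\infty$ with $N$ fixed, the law of $(Y_t)$ approaches that of $(\sigma_tS_t)$ in total variation. A supremum over deterministic trends dominates the average over this prior, and the usual two-point argument applies.

\smallskip\noindent{\bf Step 1: the two processes.} Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. We say that a centered Gaussian process on $\R$ has spectrum $f$ if its variogram is $2\int_0^\infty(1-\cos u\lambda)f(\lambda)d\lambda$. We take it stationary when $f$ is integrable, and zero at the origin otherwise. Let $u\mapsto{\cal V}_x(u)$ be the variogram for $f(\lambda)=\lambda^{-1-2x}\chi(\lambda)$.

For $x\in\{H,H'\}$, let $Z$ have this spectrum, and let $F$ be independent of $Z$ with spectrum $\lambda^{-1-2H}(\chi(\lambda)-\chi(m\lambda))$. Set $X_t=F_t+m^HZ(t/m)$, and subtract the value at $t=0$ if $x>0$. The law of $F$ is the same in both cases. The variogram of $X$ is
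\[
V(h)={\cal V}_H(h)+m^{2H}({\cal V}_x-{\cal V}_H)(h/m).
\]
We have ${\cal V}_x'(u)=\alpha(x)u^{2x-1}+e_x(u)$, where $\alpha(x)=2\Gamma(1-2x)\cos(\pi x)$ extends to a smooth positive function on $(-1/2,1)$. The remainder is the oscillatory integral $e_x(u)=-2\int_0^\infty\sin(u\lambda)\lambda^{-2x}(1-\chi(\lambda))d\lambda$. By integration by parts, it decreases faster than any power for $u\geq1$, together with its derivatives in $u$ and $x$. For $u\leq1$ and $k=1,2$, we have $\partial_x\partial_u^k{\cal V}_x(u)=O(u^{2-k})$, and so $\partial_x\partial_u^{k-1}e_x(u)=O(u^{2x-k}(1+|\log u|))$. Therefore
\[
|\partial_u^{k-1}(e_{H'}-e_H)(u)|\leq C\delta\,u^{2H-\beta-k}\qquad(u>0,\ k=1,2).
\]
Now $V'(h)=\alpha(x)m^{2H-2x}h^{2x-1}+e_H(h)+m^{2H-1}(e_x-e_H)(h/m)$. Since $\delta m^\beta\leq1$ and $V(1)\leq C$, both processes satisfy Assumption $VG(x+0.5,\beta,L)$ for large $L$. Also $V(h)\geq{\cal V}_H(h)\geq c$ for $h\geq1$.

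With probability tending to one, all the $|X_t|$ and $|X_t-X_s|$, $1\leq s\neq t\leq N$, exceed $N^{-3}$. Errors of order $N^{-4}$ therefore change neither the signs nor the ranks. Remove from $Z$ the frequencies $\lambda\leq N^{-B}$, with $B$ a large constant. This changes the $X_t$ in part 1, and their differences in part 2, by variables of standard deviation at most $N^{-5}$, so it is harmless. The ratio of the two spectra of $Z$ is now $\lambda^{-2\delta}\in[1,1+C\delta\ell]$.

\smallskip\noindent{\bf Step 2: few questions determine the signs.} Suppose that $F$ is revealed. We show that the signs can be found, with probability tending to one in both cases, by asking adaptively for at most $n^\kappa\ell^3$ values of $Z$ and of its derivatives at integers.

The frequencies of $Z$ are at most $1$. Its Taylor polynomial of degree $\lceil\ell\rceil$ at an integer $j$ thus approximates it at each point of $[j-1,j]$ with standard error at most $C/\lceil\ell\rceil!$. This is smaller than any power of $1/N$. So $O(\ell)$ questions, together with $Z(0)$, determine $X$ on a block of length $m$ up to $N^{-4}$. This holds for all blocks simultaneously with probability tending to one. If $\kappa=1$, we treat every block in this way.

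If $\kappa<1$, then $H>0$ is fixed. With probability tending to one, $|X_t-X_s|\leq\ell|t-s|^H$ for all integers $0\leq s,t\leq2N$. Start from the interval $(0,2^Jm]$, where $N\leq2^Jm<2N$. When an interval of length $h$ is examined, ask for the value of $X$ at its right endpoint. If its modulus exceeds $\ell h^H$, the sign is known on the whole interval. Otherwise, examine the two halves if $h>m$, and use the Taylor polynomial if $h=m$. The expected number of undecided intervals of length $h$ is at most
\[
\sum_{i\leq2N/h}\P\big(|X_{ih}|\leq\ell h^H\big)\leq C\ell\sum_{i\leq2N/h}i^{-H}\leq C\ell\,(N/h)^{\kappa}.
\]
The expected number of questions is thus at most $Cn^\kappa\ell^2$. By Markov's inequality we may stop after $n^\kappa\ell^3$ of them.

\smallskip\noindent{\bf Step 3: conclusion.} Apply Lemma \ref{Lquery} conditionally on $F$. The two laws of the signs are at total variation distance at most
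\[
o(1)+C\,\delta\ell\cdot(n^\kappa\ell^3)^{1/2}\,\ell=o(1)+O(\ell^{-1/2}).\qedhere
\]
\end{proof}

\section*{Appendix}

We first state the known inequalities that we use.

\begin{lemma}\label{Lknown}
\begin{enumerate}
\item[(a)] If the standard Gaussian variables $\xi_i$ are jointly Gaussian with correlation matrix at most $\lambda\,\mathrm{Id}$, then $\E\prod_if_i(\xi_i)\leq\prod_i(\E f_i(\xi_i)^\lambda)^{1/\lambda}$ for all measurable $f_i\geq0$.
\item[(b)] Let $\zeta$ be a standard Gaussian vector, and let $F$ be a smooth vector field with $|F|+\|DF\|_{HS}\leq b$. Then $\|\langle\zeta,F(\zeta)\rangle-\mathrm{div}\,F(\zeta)\|_k\leq C_kb$ for $k\geq2$, where $C_k$ depends only on $k$.
\item[(c)] If the probability $\Pi$ has a log-concave density with respect to ${\cal N}(0,\Sigma)$, and $\Pi'=e^f\Pi$ is a probability with $f$ smooth, then $\KL(\Pi'\|\Pi)\leq\frac12\Pi'[\langle\Sigma\,Df,Df\rangle]$.
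\item[(d)] If $\Pi=e^{-f}dz$ is a probability with $f$ smooth and convex, then every probability $\Pi'$ has a coupling $Z\sim\Pi$, $Z'\sim\Pi'$ such that $\E[f(Z')-f(Z)-\langle Df(Z),Z'-Z\rangle]\leq\KL(\Pi'\|\Pi)$.
\item[(e)] If the $\xi_i$ are independent standard Gaussian variables and $0\leq\lambda_i\leq\lambda$, then for $u>0$ we have $\P(\sum\lambda_i\xi_i^2\geq2\sum\lambda_i+4\lambda u)\leq e^{-u}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is contained in Theorem 1 of Chen {\it et al.} (2015). Part (b) is Meyer's inequality for the divergence (Nualart, 2006, Section 1.5). Part (c) is the logarithmic Sobolev inequality of Bakry and \'Emery (1985). Part (d) is the transport inequality of Bobkov and Ledoux (2000), in the form given by Cordero-Erausquin (2017). Part (e) is Chernoff's bound with parameter $1/(4\lambda)$.
\end{proof}

\begin{lemma}\label{Lmat}
With the notation of Section \ref{sec4}, for large $N$ and $\theta,\theta'\in\Theta$, the following hold on $\R_0^n$:
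\begin{enumerate}
\item[(1)] $c(\mathrm{Id}+\Omega/\ell)\leq\Sigma_\theta\leq C(\mathrm{Id}+\Omega/\ell)$, and $\pm(\Sigma_\theta-\Sigma_{\theta'})\leq C|\theta-\theta'|\,\Omega/\ell$;
\item[(2)] $\Omega\leq Cn\,\mathrm{Id}$, and $\tr(\Omega Q_\theta)\leq Cn\log\ell$;
\item[(3)] $\pm\Sigma[\gamma]\leq C\big(\sum_{h\geq0}|\nabla\gamma(h)|\big)\Omega$ for every sequence $\gamma$ with $\gamma(0)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We say that a quadratic form has symbol $f$ if it equals $\frac1{2\pi}\int_{-\pi}^\pi|\widehat{\bf c}|^2f$. On $\R^n_0$ we have $|\widehat{\bf c}(\lambda)|^2\leq\lambda^2n^3|{\bf c}|^2$ and $\Omega\geq\mathrm{Id}/\pi$.

(1) Put $H=x/\ell$. For $h\geq1$,
\[
v_H(h)=\frac1{\Gamma(1-2H)}\int_0^\infty\big[(1-e^{-uh})-(1-e^{-u})\big]u^{-1-2H}du.
\]
Let $p_u(\lambda)=\sum_{h\in\mathbb Z}e^{-u|h|+ih\lambda}$ be the Poisson kernel. Then $\Sigma_\theta$ has symbol $1+(y/\ell)f_H$, where
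\[
f_H(\lambda)=\frac1{2\Gamma(1-2H)}\int_0^\infty\big(p_u(\lambda)-1+e^{-u}\big)u^{-1-2H}du.
\]
For $u\leq1$, $p_u(\lambda)$ is of the order of $u/(u^2+\lambda^2)$. For $u\geq1$, it is $1+O(e^{-u})$. Hence
\[
c|\lambda|^{-1-2H}-C\leq f_H(\lambda)\leq C|\lambda|^{-1-2H},\qquad|\partial_Hf_H(\lambda)|\leq C|\lambda|^{-1-2H}\big(1+\big|\log|\lambda|\big|\big).
\]
On $|\lambda|\geq N^{-4}$, the symbol is therefore of the order of $1+1/(\ell|\lambda|)$, and its gradient in $\theta$ is $O(1/(\ell|\lambda|))$. On $|\lambda|<N^{-4}$, the functions $f_H$, $\partial_Hf_H$ and $1/|\lambda|$ are $O(|\lambda|^{-3/2})$, so they contribute only $O(N^{-3})|{\bf c}|^2$. Both assertions follow.

(2) The first bound follows by splitting the integral at $|\lambda|=1/n$. By (1), $\tr(\Omega Q_\theta)\leq C\tr\Omega'$, where $\Omega'=\Omega(\mathrm{Id}+\Omega/\ell)^{-1}$ satisfies $\Omega'\leq\ell\,\mathrm{Id}$ and $\Omega'\leq\Omega$. Cut $\{1,\ldots,n\}$ into consecutive blocks of length $\lceil\ell\rceil$, the last one possibly shorter. The vectors of $\R^n_0$ that are constant on blocks form a space of dimension at most $n/\ell$, which contributes at most $n$ to $\tr\Omega'$. Its orthogonal complement consists of the vectors with zero sum on each block. There, a block of length $b$ contributes at most
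\[
\frac1{2b}\sum_{i,j}\langle\Omega({\bf e}_i-{\bf e}_j),{\bf e}_i-{\bf e}_j\rangle\leq Cb\log\ell,
\]
where $i,j$ run over the block and $({\bf e}_i)$ is the standard basis.

(3) Write $\gamma(h)=\sum_{k\geq0}\nabla\gamma(k)\1_{\{h>k\}}$. The form associated with $h\mapsto\1_{\{h>k\}}$ is $\frac12\sum_{|i-j|\leq k}c_ic_j$. Its symbol is half a Dirichlet kernel, whose modulus is at most $\pi/|\lambda|$.
\end{proof}

The last lemma bounds the information obtained by adaptive questions. Dewan and Muirhead (2023) use a similar principle for shifts of the mean in percolation. Here it is the covariance that changes. The logarithmic perturbation bound for the Cholesky factor in the proof is classical (see Edelman and Mascarenhas, 1995).

\begin{lemma}\label{Lquery}
Let $\zeta$ be a centered Gaussian vector with covariance $\Gamma_0$ under $\P_0$ and $\Gamma_1$ under $\P_1$, where $\Gamma_0\leq\Gamma_1\leq(1+\eta)\Gamma_0$ and $\eta\leq1$. One observes at most $k$ linear forms of $\zeta$, each chosen as a function of the previous answers. Then the two laws of the answers are at total variation distance at most $C\eta\sqrt k\log(2k)$, where $C$ is an absolute constant.
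\end{lemma}
\begin{proof}
By a change of coordinates we may assume that $\Gamma_0=\mathrm{Id}$. By orthogonalization, and by adding independent coordinates and questions if needed, we may also assume that exactly $k$ orthonormal forms are observed. Their values ${\bf y}=(y_1,\ldots,y_k)$ are independent standard Gaussian variables under $\P_0$.

Let $\mathrm{Id}+B$ be the matrix of $\Gamma_1$ in these directions. It is random, but always $0\leq B\leq\eta\,\mathrm{Id}$. Write $\mathrm{Id}+uB=L_uL_u^{\intercal}$, with $L_u$ lower triangular with positive diagonal. The first $i$ directions are determined by $y_1,\ldots,y_{i-1}$. Hence the conditional law ${\cal N}(m_i,v_i)$ of $y_i$ under $\P_1$ is given by the same formula as for fixed directions. In particular $1\leq v_i\leq1+\eta$ and $(L_1^{-1}{\bf y})_i=(y_i-m_i)/\sqrt{v_i}$.

Differentiating in $u$ shows that $L_u^{-1}\dot L_u$ is the strictly lower triangular part of $L_u^{-1}B(L_u^{-1})^{\intercal}$, plus half of its diagonal. By dyadic splitting, the strictly lower part of a $k\times k$ matrix is a sum of $\lceil\log_2k\rceil$ matrices, none of norm larger than the original one. Since $\|L_u^{-1}\|\leq1$, integration gives $\|L_1^{-1}-\mathrm{Id}\|\leq C\eta\log(2k)$. Thus $\sum_im_i^2/v_i\leq C\eta^2\log^2(2k)|{\bf y}|^2$ for every outcome. By the chain rule, the divergence between the two laws of ${\bf y}$ is
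\[
\frac12\,\E_0\sum_{i=1}^k\Big(\frac{m_i^2}{v_i}+\log v_i+\frac1{v_i}-1\Big)\leq C\eta^2k\log^2(2k).
\]
Pinsker's inequality completes the proof.
\end{proof}

\end{document}
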